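# On the Envy-Free and Efficient Stochastic Allocation of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawase and Sumita (2020) reduced max-min fair lotteries over indivisible goods to welfare maximization, with no loss in the approximation ratio. We determine how much ex ante envy-freeness such a black-box reduction can provide for general monotone utilities. The answer is exactly one half. An $\alpha$-approximation algorithm for weighted welfare yields a lottery that is $1/2$-envy-free and $(1-\varepsilon)\alpha$-Pareto-efficient. In contrast, for every $\delta>0$ there is $\varepsilon>0$ such that finding a $(1/2+\delta)$-envy-free and $(1-\varepsilon)$-efficient lottery for $n$ agents takes $2^{\Omega(n)}$ value and exact welfare queries. We also prove a lower bound that is not tied to any type of query. For additive utilities with matroid constraints and some constant $\varepsilon>0$, finding a $9/10$-envy-free and $(1-\varepsilon)$-efficient lottery takes $2^{\Omega(n)}$ bits of communication. For these utilities, welfare maximization and max-min fairness are polynomial-time problems, and an exactly envy-free and efficient lottery always exists. Both lower bounds are unconditional, allow randomization, and use polynomially many goods.

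## Introduction

Envy-freeness and Pareto efficiency are the two classical requirements of fair division. With indivisible goods, no deterministic allocation need satisfy both. Lotteries remove this obstacle: an ex ante envy-free and Pareto efficient lottery exists for arbitrary utilities (Cole and Tao 2021).

For max-min fairness, lotteries also remove the computational obstacle. Kawase and Sumita (2020) turned any $\alpha$-approximation algorithm for weighted welfare into an $\alpha$-approximation algorithm for the max-min lottery. Their reduction stops at envy-freeness. They showed that the best envy-free lottery for the max-min objective is NP-hard to find, even for matroid-additive utilities, where welfare maximization is easy.

That hardness concerns the choice of one particular envy-free lottery. It leaves a more basic question open. *If we can maximize welfare, can we find some lottery that is nearly envy-free and nearly efficient?* We show that we cannot. For black-box reductions, we also find the exact level of envy at which the answer changes.

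## Related Work

Hartman et al. (2025) extended the reduction of Kawase and Sumita to leximin fairness.

For explicitly listed partitions, finding an envy-free and efficient lottery is in PPAD (Caragiannis, Hansen, and Rathi 2024). Tröbst and Vazirani (2024) proved that the exact problem is PPAD-hard in matching markets. They also showed that the lottery maximizing Nash welfare is $1/2$-envy-free there. Garg, Tao, and Végh (2025) gave related comparisons of Nash welfare with competitive equilibria. Braverman et al. (2026) asked whether the matching problem stays PPAD-hard when both requirements are relaxed by a constant. We prove unconditional constant-error hardness for larger classes of utilities, but we do not settle their question.

Plaut and Roughgarden (2020) gave communication lower bounds for deterministic fair division, where a fair allocation may not exist. Our problem always has a solution, so we build on lower bounds for fixed points (Hirsch, Papadimitriou, and Vavasis 1989; Rubinstein 2016; Roughgarden and Weinstein 2016; Babichenko and Rubinstein 2017; Ganor, Karthik, and Pálvölgyi 2021). The only hardness result that we import is due to Göös and Rubinstein (2018).

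## Our Results

1. For monotone utilities, an $\alpha$-approximate welfare oracle gives a $1/2$-envy-free and $(1-\varepsilon)\alpha$-efficient lottery in polynomial time. Exact envy-freeness costs a further factor $3/4$ (Theorem 1). This part combines known tools.
2. The factor $1/2$ is optimal for general monotone utilities. For every $\delta>0$ and some $\varepsilon>0$, finding a $(1/2+\delta)$-envy-free and $(1-\varepsilon)$-efficient lottery requires $2^{\Omega(n)}$ value and exact welfare queries (Theorem 3).
3. For matroid-additive utilities and some $\varepsilon>0$, finding a $9/10$-envy-free and $(1-\varepsilon)$-efficient lottery requires $2^{\Omega(n)}$ bits of communication (Theorem 4).

To our knowledge, these are the first exponential lower bounds for finding an envy-free and efficient lottery.

## Preliminaries

A market consists of a set $N$ of $n$ agents, a set $E$ of goods, and monotone utilities $u_i:2^E\to\mathbb Q_+$ with $u_i(\emptyset)=0<u_i(E)$. An allocation $\mathbf X=(X_i)_{i\in N}$ is a list of disjoint sets of goods. A *lottery*, or stochastic allocation, is a distribution $p$ over allocations. We write
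$$u_{ij}(p)=\mathbb E_{\mathbf X\sim p}[u_i(X_j)],\qquad u_i(p)=u_{ii}(p),\qquad W(\lambda)=\max_{\mathbf X}\sum_i\lambda_iu_i(X_i).$$

A lottery $p$ is *$\rho$-envy-free* if $u_i(p)\ge\rho\,u_{ij}(p)$ for all $i,j$. It is *$\beta$-efficient* if no lottery $q$ has $\beta u_i(q)>u_i(p)$ for all $i$. By the minimax theorem, this holds if and only if
$$\sum_i\lambda_iu_i(p)\ge\beta W(\lambda)\quad\text{for some nonzero }\lambda\ge0.\tag{1}$$
This weak form of Pareto efficiency makes our lower bounds stronger.

> **FairEff$(\rho,\beta)$**
>
> **Instance** A market.
>
> **Goal** Find a $\rho$-envy-free and $\beta$-efficient lottery.

The following example, in the style of Tröbst and Vazirani (2024), shows where the factor $1/2$ comes from.

**Example 1.** Two agents each use at most one of the goods $a,b$. Their values are $(1,0)$ and $(2-\delta,1)$, where $0<\delta<1$. The allocation $(\{a\},\{b\})$ maximizes the product of utilities over all lotteries. Yet agent 2 prefers the other bundle by a factor $2-\delta$.

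### Utilities and Models of Computation

A utility is *matroid-additive* if $u(S)$ is the maximum weight of an independent subset of $S$, for some matroid and nonnegative weights. Such utilities are gross-substitutes, and hence submodular.

A *value query* returns $u_i(S)$. An *$\alpha$-welfare query* takes $\lambda\ge0$ and returns an allocation of weighted welfare at least $\alpha W(\lambda)$. It is *exact* if $\alpha=1$. In the communication model, each agent knows her own utility, messages are public, and the transcript determines the output.

Our lower bounds allow public randomness, error probability $1/3$, and unlimited computation. They hold for infinitely many $n$.

## Welfare-based Algorithm

We apply the conditional gradient method to Nash welfare, as Panageas, Tröbst, and Vazirani (2021) did for matching markets. We add the exchange argument of Tröbst and Vazirani (2024) as a second kind of step.

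**Theorem 1.** Let $0<\varepsilon<1$. With value queries and $\alpha$-welfare queries, both FairEff$(\frac12,(1-\varepsilon)\alpha)$ and FairEff$(1,\frac34(1-\varepsilon)\alpha)$ can be solved in time polynomial in $n$, $|E|$, $1/\varepsilon$, and the bit length of the values.

*Proof.* Let $\sigma=\varepsilon/(2n)$ and $t=\sigma/(10n^2)$. Let $p^0$ give $E$ to a uniformly random agent, and start from $p=p^0$.

In each round, put $\lambda_i=1/u_i(p)$. The *candidates* are the answer to the welfare query $\lambda$ and the lotteries obtained from $p$ by exchanging the bundles of two agents. If a candidate $q$ has $\sum_i\lambda_iu_i(q)\ge n+\sigma$, replace $p$ by $(1-t)p+tq$. Otherwise stop.

To bound the progress, lower the numbers $r_i=\lambda_iu_i(q)\ge0$ until their sum is $n+\sigma$. Then $\sum_i(r_i-1)^2\le5n^2$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, the potential $\sum_i\ln u_i(p)$ grows by at least
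$$t\sigma-5n^2t^2=\sigma^2/(20n^2).$$
Its total growth is at most $n\ln n$, so there are polynomially many rounds. After each round, we pass to a basic solution with the same matrix $(u_{ij}(p))$. This keeps the support size at most $n^2+1$ and all bit lengths polynomial.

At termination,
$$\alpha W(\lambda)\le n+\sigma\qquad\text{and}\qquad u_{ij}(p)\le(2+\sigma)u_i(p).$$
Let $p'=(1-\varepsilon/2)p+(\varepsilon/2)p^0$. As $u_{ij}(p^0)=u_i(p^0)\ge u_i(p)/n$, we get
$$2u_i(p')-u_{ij}(p')\ge(\varepsilon/(2n)-\sigma)u_i(p)=0.$$
Also $\sum_i\lambda_iu_i(p')\ge(1-\varepsilon/2)n\ge(1-\varepsilon)\alpha W(\lambda)$. This proves the first claim.

For the second, draw $\mathbf X\sim p$ and permute its bundles by an independent random permutation with doubly stochastic marginal matrix $z$. Envy-freeness and $\lambda$-weighted welfare are linear in $z$. Thus the best envy-free $z$ can be found by linear programming and then decomposed into permutations.

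By Hylland and Zeckhauser (1979), there are such a matrix $z$ and prices $\pi\ge0$ for which row $i$ maximizes $\sum_jy_ju_{ij}(p)$ over the probability vectors $y$ of cost at most 1. This $z$ is envy-free, and $\sum_j\pi_j\le n$. Either all prices equal 1, or the substitution $\pi\mapsto(\pi-\min\pi)/(1-\min\pi)$ creates a free bundle without changing the budget sets. Hence agent $i$ obtains at least $\min\{1,1/\pi_i\}u_i(p)\ge(1-\pi_i/4)u_i(p)$. The weighted welfare is therefore at least $3n/4$. $\square$

We may take $\alpha=1$ for gross-substitutes utilities (Bertelsen 2005). For submodular utilities, we may take $\alpha$ arbitrarily close to $1-1/e$, with high probability (Vondrák 2008).

## A Hard Fixed-point Problem

Both lower bounds reduce from one problem for two parties, Alice and Bob. To build matroids from it, we need each variable to have very little influence on each coordinate. Call a smooth map $F:[-50,50]^d\to[-2,2]^d$ *$L$-flat* if, for all $j,k,l$,
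$$\sum_{k'}F_{k'}\equiv0,\qquad|\partial_jF_k|\le L/d,\qquad|\partial_j\partial_lF_k|\le L/d^2.$$

> **FlatFix$(L,\eta)$**
>
> **Instance** An $L$-flat map $F$. Alice and Bob each *own* half of the indices $k$, and only the owner knows $F_k$.
>
> **Goal** Find $x$ with $\|x-F(x)\|_1\le\eta d$.

In the End-of-Line problem, a digraph on $\{1,\dots,\nu\}$ has in- and out-degrees at most one, and vertex 1 starts a path. A *solution* is another vertex with exactly one incident arc.

**Theorem 2** (Göös and Rubinstein 2018). For infinitely many $\nu$, there is a two-party version of End-of-Line with randomized communication complexity $\tilde\Omega(\nu)$ in which the arcs at each vertex $v$ are determined by $O(1)$ bits of each input. The positions of these bits depend only on $v$.

The next proof follows the path embedding of Hirsch, Papadimitriou, and Vavasis (1989) and the use of codes by Rubinstein (2016). We work on a cone over the path, an idea from Lin and Sternfeld (1985), so that all relevant vectors stay sparse.

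**Lemma 1.** There are an integer $L\ge1$ and $\eta>0$ such that FlatFix$(L,\eta)$ requires $2^{\Omega(d)}$ bits for infinitely many $d$.

*Proof.* Take an instance from Theorem 2. Delete the arcs of its 2-cycles and prepend a path $o\to o'\to1$, so that $o$ is the new start. Call the resulting graph $\Gamma$ and its vertex set $V$.

The *view* of $v$ is the triple $(v^-,v,v^+)$ of its predecessor, itself, and its successor, where a missing neighbor is replaced by $v$. Thus $v^-=v^+$ exactly when $v$ is isolated. Let $\Omega$ be the set of all triples of vertices whose first and last entries differ.

Alice can label $v$ by its name and her relevant bits. This is an injection $A:V\to U$ into a public set of size $O(\nu)$. Bob has a map $B$ on $U$ that sends $A(v)$ to the view of $v$. Extend both maps linearly, to $A:\mathbb R^V\to\mathbb R^U$ and $B:\mathbb R^U\to\mathbb R^\Omega$, sending triples outside $\Omega$ to zero. Call a vector *sparse* if it is nonnegative and has at most two nonzero entries.

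*Step 1: a public map $T$ from sparse vectors of $\mathbb R^\Omega$ to $\mathbb R^V$.* Write $\omega\to\omega'$ if $\omega=(v^-,v,w)$ and $\omega'=(v,w,w^+)$ with $v\ne w$. In $\Omega$ this never holds in both directions. For such a pair, let $\psi$ be the piecewise linear curve with values $e_{v^-},e_v,e_w,e_{w^+}$ at $-1,0,1,2$. For $a=r((1-t)e_\omega+te_{\omega'})$ with $r\ge0$ and $t\in[0,1]$, put $h=\psi(t)_o+\psi(t)_{o'}$ and
$$T(a)=\begin{cases}(1-4r+4rh)\,e_o&r\le1/4,\\(2-4r)h\,e_o+(4r-1)\,\psi(t-1)&1/4\le r\le1/2,\\\psi(t+\min\{4r-3,1\})&r\ge1/2.\end{cases}$$
At $t=0$ this depends only on $\omega$, and it defines $T(re_\omega)$ for every $\omega\in\Omega$. The value at $t=1$ agrees with this definition. If $a$ is supported on two unrelated triples and $a_\omega\ge a_{\omega'}$, put $T(a)=T((a_\omega-a_{\omega'})e_\omega)$.

We have $\|T(a)\|_1\le1$. On each coordinate quadrant, $T$ is Lipschitz in $\ell_1$ with an absolute constant, because $rh$ is linear in $a$ and $t$ is Lipschitz for $r\ge1/4$. Any two sparse vectors are joined through their entrywise minimum, so $T$ is Lipschitz everywhere.

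*Step 2: fixed points.* Let $T_\Gamma(a)=T(BAa)$ for sparse $a\in[0,1]^V$. The support of $T_\Gamma(a)$ is always contained in an arc of $\Gamma$. Hence a fixed point has the form $a=r\psi(t)$ on some arc $(v,w)$. Moreover $r>0$, since $T(0)=e_o$.

- If $r\ge1/2$, the image has mass 1. So $r=1$ and $\psi(t+1)=\psi(t)$. This forces $t=1$ and $w^+=w$.
- If $r<1/2$, the arc is not $(o,o')$, where the image has mass 1. So $a_o=0$, which forces $r>1/4$, $h=0$, and $\psi(t-1)=\psi(t)$. Hence $t=0$ and $v^-=v\ne o$.

In both cases the support of $a$ contains a solution. Up to renaming vertices, the restrictions of $T_\Gamma$ to coordinate squares form a finite list that is independent of $\nu$. By compactness, there is an absolute $\eta_0>0$ such that the support of $a$ contains a solution whenever $\|a-T_\Gamma(a)\|_1\le\eta_0$.

*Step 3: encoding.* Let $\eta>0$ be a small constant. Choose vectors $c_j\in\{\pm1\}^D$, for $j\in V\sqcup U$, with zero sum and pairwise inner products at most $\eta^2D/5000$ in absolute value. Random vectors of the form $(c,-c)$ achieve this with $D=O(\log\nu)$. Define
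$$\mathrm{enc}(a)=\sum_ja_jc_j,\qquad C_V(x)=(\langle x,c_j\rangle/D)_{j\in V},$$
and define $C_U$ likewise. Let $\mathrm{dec}(a)_j=\min\{1,(a_j-\theta)^+\}$, where $\theta$ is the larger of $\eta$ and the third largest entry of $a$. The map $\mathrm{dec}$ has sparse values and is 8-Lipschitz from $\ell_\infty$ to $\ell_1$. It is unchanged when entries below $\eta$ are raised to $\eta$.

Let $\xi$ have independent entries with a fixed smooth density supported in $[0,\eta]$. Put $d=2D$ and $F(x,y)=(g(y),f(x))$, where
$$f(x)=\mathbb E\,\mathrm{enc}\big(A\,\mathrm{dec}(C_V(x)-\xi)\big),\qquad g(y)=\mathbb E\,\mathrm{enc}\big(T(B\,\mathrm{dec}(C_U(y)-\xi))\big).$$
Alice knows $f$ and Bob knows $g$. The entries of $F$ lie in $[-2,2]$ and sum to zero.

As a function of the correlations $C_V$ or $C_U$, each entry is a mollified Lipschitz function. Its first and second partial derivatives are bounded in terms of $\eta$. They vanish if they involve a correlation that is at most $\eta$. If $s\ge1$ correlations exceed $\eta$, then Cauchy–Schwarz, applied to the sum of their codewords, gives
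$$s^2\eta^2\le2500\,(s+s^2\eta^2/5000).$$
So $s\le5000/\eta^2$. By the chain rule, $F$ is $L$-flat with $L$ depending only on $\eta$.

*Step 4: decoding.* Let $(x,y)$ solve FlatFix$(L,\eta)$, and put $a=\mathrm{dec}(C_V(x))$. All implied constants in this step are absolute. If $b$ is sparse with entries at most 1 and $\|z-\mathrm{enc}(b)\|_1=O(\eta D)$, then decoding the correlations of $z$ returns $b$ up to $O(\eta)$, with or without the shift $\xi$.

Since $\|f(x)-\mathrm{enc}(Aa)\|_\infty=O(\eta)$, the vector $y$ decodes to $Aa$ up to $O(\eta)$. Therefore $\|g(y)-\mathrm{enc}(T_\Gamma(a))\|_\infty=O(\eta)$, and $x$ decodes to $T_\Gamma(a)$ up to $O(\eta)$. For small $\eta$, this gives $\|a-T_\Gamma(a)\|_1\le\eta_0$. The parties test the at most two vertices in the support of $a$, and Theorem 2 applies. $\square$

## Lower Bounds

Fix $L$ and $\eta$ from Lemma 1. We will read a fixed point from the weights that support an efficient lottery. Call $\lambda\in[0,1]^N$ a *$\gamma$-certificate* for $p$ if
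$$\max_i\lambda_i=1\qquad\text{and}\qquad W(\lambda)-\sum_i\lambda_iu_i(p)\le\gamma d.$$

**Lemma 2.** Fix $\rho$ and $\gamma>0$. Suppose that, for large $d$, every instance $F$ defines a market with $n=\Theta(d)$, $W(\mathbf 1)=O(d)$, polynomially many goods, and values of polynomial bit length. Suppose also that:

- (a) each utility is the sum of a function known to Alice and one known to Bob, and they can answer exact welfare queries with polynomial communication;
- (b) a public rule maps every $\gamma$-certificate of every $\rho$-envy-free lottery to a solution of FlatFix$(L,\eta)$.

Then, for some $\varepsilon>0$, the parties need $2^{\Omega(n)}$ bits to solve FairEff$(\rho,1-\varepsilon)$ on these markets.

*Proof.* Choose a constant $\varepsilon$ with $\varepsilon W(\mathbf 1)\le\gamma d/2$. By (1), a solution $p$ has a $(\gamma/2)$-certificate. The parties exchange estimates $\tilde u_i$ of $u_i(p)$ with error at most $\gamma d/(4n)$.

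For each $j$, they minimize $W(\lambda)-\sum_i\lambda_i\tilde u_i$ over $\lambda\in[0,1]^N$ with $\lambda_j=1$. As in Kawase and Sumita (2020), the ellipsoid method does this with polynomially many welfare and value queries. The best of these minimizers is a $\gamma$-certificate. Now apply (b) and Lemma 1. $\square$

In both constructions, $\gamma$ is chosen after all other constants. We write $o(1)$ for a quantity that tends to zero with $\gamma$, uniformly over all instances with $d\ge d_0(\gamma)$, and $o(d)$ for $o(1)\cdot d$.

### The Threshold for General Utilities

Let $\rho=1/2+\delta$. We may assume that $\delta\le1/2$ is rational. We create one copy of Example 1 for each coordinate and let $F$ decide which of its two agents is envious.

Choose a rational $\theta>0$ with $\sqrt\theta\le\min\{\delta/2,\eta/40\}$, and put
$$H=2-\delta,\qquad b=\delta\theta/100,\qquad\varphi(s)=1+s/6-\delta s^2/72.$$
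Then $\rho H\ge1+\delta$, and $0<\varphi\le2$ on $[-3,3]$.

The agents are $k+$ and $k-$ for $k\in[d]$. A *token* is worth $\theta$ to everyone, and there are $d$ public tokens. In addition, each party has a menu of *options*. An option consists of a vector $y\in[-3,3]^d\cap\frac1d\mathbb Z^d$ and a *mode* for each index that the party owns.

For every $k\in[d]$, the option offers two small items. One is worth $b\varphi(y_k)$ to $k+$, and the other is worth $b\varphi(-y_k)$ to $k-$. For every owned $k$, it also offers the following, according to the mode.

- *Normal:* two main items $P_+$ and $P_-$, where $P_\pm$ is worth 1 to $k\pm$. If $y_k>F_k(y)$, then $P_+$ is worth $H$ to $k-$. Otherwise $P_-$ is worth $H$ to $k+$.
- *Solo $\pm$:* one main item, worth $H$ to $k\pm$ and 1 to $k\mp$.
- *Closed:* one token.

All other values are zero. Values within an option add up, except that an agent uses at most one main item.

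We realize each menu by goods, following Nisan (2002). Give the party $m$ goods, and give each option a partition of them into $3d$ parts, so that any two parts from different options intersect. For random partitions, a given pair of parts is disjoint with probability $(1-1/(9d^2))^m$. Hence $m=O(d^3\log d)$ suffices.

Identify the items of an option with distinct parts of its partition. An agent's value for a set $S$ of these goods is the maximum, over options, of her value for the items contained in $S$. Her utility is the sum of her values for Alice's goods, Bob's goods, and the public tokens.

Two agents cannot hold items from different options of one menu. So every allocation determines an option of each party, together with the items that each agent uses. The three sets of goods can be optimized separately, which gives condition (a).

**Lemma 3.** For small $\gamma$, these markets satisfy condition (b).

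*Proof.* Let $\lambda$ be a $\gamma$-certificate of a $\rho$-envy-free lottery. Put
$$\Lambda_k=\lambda_{k+}+\lambda_{k-},\qquad s_k=(\lambda_{k+}-\lambda_{k-})/\Lambda_k,$$
with $s_k=0$ if $\Lambda_k=0$. Let $x_k$ be the point of $[-3,3]$ nearest to $6s_k/\delta$. On this interval, $x_k$ maximizes
$$R_k(s)=b\lambda_{k+}\varphi(s)+b\lambda_{k-}\varphi(-s)=b\Lambda_k(1+s_ks/6-\delta s^2/72).$$
Let $w_k=\max\{\Lambda_k,H\lambda_{k+},H\lambda_{k-},\theta\}$ and $W^*=\theta d+\sum_k(w_k+2R_k(x_k))$. Choosing the best modes and rounding $x$ to the grid shows that $W(\lambda)\ge W^*-O(1)$.

The difference between $W^*$ and the weighted welfare of an allocation is a sum of nonnegative *losses*:

- A token loses $\theta(1-\lambda_i)$ if agent $i$ uses it, and $\theta$ if nobody does.
- The mode of $k$ loses $w_k-\theta$ if it is closed. Otherwise it loses $w_k$ minus the weighted value obtained from its main items.
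- Each party's small items for $k$ lose at least $R_k(x_k)-R_k(y_k)\ge b\Lambda_k\delta(y_k-x_k)^2/72$.

The expected total loss is at most $2\gamma d$. In particular, at least $2d/3$ public tokens are used in expectation. Some agent thus has expected token value at least $\theta/3$, so every agent has utility at least $\theta/6$.

Charge to $k$ the losses of its mode, its small items, and the tokens used by $k\pm$. Call $k$ *good* if its expected charge is at most $\sqrt\gamma$. All but $o(d)$ indices are good.

A good $k$ has $\Lambda_k\ge\theta/3$. Otherwise its mode is closed with probability $1-o(1)$, and its agents have token value $o(1)$. Their utility is then at most $4b+o(1)<\theta/6$, which is impossible.

It follows that $\mathbb E|y_k-x_k|=o(1)$ for good $k$ and for either party's $y$. Thus $\mathbb E\|y-x\|_1=o(d)$, and flatness gives $\mathbb E|F_k(y)-F_k(x)|=o(1)$.

Now let $k$ be good, and suppose that its agents have total expected token value $\tau\le\sqrt\theta$. We claim that $|x_k-F_k(x)|<\eta/2$.

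Suppose that $x_k-F_k(x)\ge\eta/2$; the other case is symmetric. With probability $1-o(1)$, the owner's option has $y_k>F_k(y)$. Also $x_k>-2$, so $s_k>-\delta/3$, and
$$H\lambda_{k-}\le(1-\delta/6)w_k,\qquad\lambda_{k+}\le w_k/H\le2w_k/3.$$
Since $w_k\ge\theta$, a mode that is not closed and yields at most $\max\{H\lambda_{k-},\lambda_{k+}\}$ has a constant loss. Up to probability $o(1)$, only three outcomes remain:

1. The mode is normal, each $k\pm$ uses $P_\pm$, and $k-$ values $P_+$ at $H$.
2. The mode is solo $+$, and $k+$ uses its item.
3. The mode is closed.

Let $a_1$ and $a_2$ be the probabilities of the first two. The envy constraint of $k-$ toward $k+$ gives $\rho(Ha_1+a_2)\le a_1+4b+\tau+o(1)$. Hence
$$\delta(a_1+a_2)\le4b+\tau+o(1).\tag{2}$$
If $\Lambda_k\ge1/2$, closing has a constant loss, so $a_1+a_2=1-o(1)$. This contradicts (2), because $4b+\sqrt\theta<\delta$.

If $\Lambda_k<1/2$, then $\tau=o(1)$. Since $k-$ has utility at least $\theta/6$, we get $a_1\ge\theta/6-4b-o(1)$. This also contradicts (2), because $4b=\delta\theta/25$. The claim follows.

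There are at most $2d$ tokens, so at most $2\sqrt\theta\,d$ indices have $\tau>\sqrt\theta$. As $|x_k-F_k(x)|\le5$ always holds,
$$\|x-F(x)\|_1\le\eta d/2+10\sqrt\theta\,d+o(d)\le\eta d.\qquad\square$$

Alice and Bob can simulate a query algorithm with polynomially many bits per query. Lemma 2 therefore yields the following theorem.

**Theorem 3.** For every $0<\delta\le1/2$ there is $\varepsilon>0$ such that FairEff$(1/2+\delta,1-\varepsilon)$ requires $2^{\Omega(n)}$ value and exact welfare queries, on markets with monotone utilities and polynomially many goods.

### Matroid-additive Utilities

The preceding menus rely on complementarities. We now replace them by prices. One population of agents reads $x$ from the prices of *inputs* and demands *outputs* according to $x-F(x)$. For each $k$, the envy constraints within a small group then push $x_k$ down when output $k$ is scarce, and up when it is plentiful.

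Set
$$K=2000L,\qquad\kappa=\lceil20/\eta\rceil,\qquad M=540L\kappa,\qquad R=1600\kappa KM^2.$$

**The polymatroids.** Let $I=[d]\times[M]$ be the set of inputs, and let there be one output for each $k\in[d]$. For $S\subseteq I$ and $x\in[-42,3]^d$, define
$$x(S)_k=3-\frac{45}M\big|\{\ell:(k,\ell)\in S\}\big|,\qquad G_k(x)=K+x_k-F_k(x)+\frac Ld\sum_jx_j.$$
By flatness, $G_k$ is nondecreasing and $(1+2L)$-Lipschitz in $\ell_\infty$. Its values lie in $[0,2K]$.

A party that owns the set $O$ of outputs defines, for $S\subseteq I$ and $Y\subseteq O$,
$$r(S\cup Y)=\sum_{k\in Y}G_k(x(S))+K|S|\Big(3-\frac{|S|}{dM}\Big).$$
This function is monotone. An output adds $G_k\ge0$, and an input adds at least $K-45(1+2L)/M\ge0$.

It is also submodular. Its second difference is zero for two outputs and nonpositive for an input and an output. For two inputs, flatness bounds it by
$$d\cdot\frac L{d^2}\Big(\frac{45}M\Big)^2-\frac{2K}{dM}\le0.$$

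To obtain small denominators, let $m_0=|I|+|O|$ and put
$$\hat r(Z)=\big(\lfloor m_0^2r(Z)\rfloor+|Z|(2m_0-|Z|)\big)/m_0^2.$$
In the numerator, the floor changes a second difference by less than 2, and the added term has second difference $-2$. So $\hat r$ is a polymatroid rank function with $|\hat r-r|\le1$. Its polymatroid
$$P=\{y\ge0:y(Z)\le\hat r(Z)\text{ for all }Z\}$$
lies in $[0,4K]^{I\cup O}$.

**The market.** There are $n_0$ units of a commodity called *money*, $R/(2M^2)$ units of each input, and $R+\kappa K$ units of each output. Every agent values money at 1 per unit, without limit. The agents and their other nonzero values per unit are as follows.

- *Group $k$* has $R$ *consumers*, one *watcher*, and one *helper*. Each uses at most one unit of output $k$, which they value at $1.5$, $1.3$, and $0.01$, respectively. Consumers also value each input $(k,\ell)$ at $M$, without limit.
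- Each party has $n_0/2$ *traders*. They value input $(k,\ell)$ at $\ell$ and the party's outputs at 3. The vector of inputs and outputs that a trader uses must lie in $(2\kappa/n_0)P$.

Choose an even $n_0=\Theta(d)$ such that $n_0\ge1000(R+2)d$ and no trader can gain more than $0.01$ from inputs and outputs. The traders together can use at most $8\kappa K$ units of an input, which is 1% of its supply. They can use at most $4\kappa K$ units of an output.

Divide each unit into $Q=\mathrm{poly}(d)$ indivisible goods, so that all supplies and all values of $(2\kappa/n_0)\hat r$ become integral. The sets of goods whose count vectors lie in an integral polymatroid form a matroid. Thus all utilities are matroid-additive.

Each utility is known to one of the parties. Weighted matroid intersection answers a welfare query with polynomially many value queries, so condition (a) holds.

**Prices.** Let $\lambda$ be a $\gamma$-certificate of a $0.9$-envy-free lottery. Let $\mu_k$ be the largest weight of a consumer in group $k$, and define
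$$x_k=45\mu_k-42.$$
We will show that $x$ solves FlatFix$(L,\eta)$.

Discard from every bundle the goods that its holder does not use. This preserves utilities and cannot increase envy. Let $h_i$ be the expected holdings of agent $i$, let $w_i$ be her values per unit, and let $P_i$ be her polyhedron of usable vectors. Then $u_i(p)=w_i\cdot h_i$. Members of a group have the same cap on their output, so $u_{ij}(p)=w_i\cdot h_j$ within each group.

By the integrality of polymatroid intersection (Edmonds 1970), $W(\lambda)$ equals the optimum of its linear relaxation. Duality gives prices $\pi\ge0$ such that
$$W(\lambda)-\sum_i\lambda_iu_i(p)=\pi\cdot(\text{unused supply})+\sum_i\mathrm{reg}_i,\tag{3}$$
where
$$\mathrm{reg}_i=\max_{h\in P_i}(\lambda_iw_i-\pi)\cdot(h-h_i)\ge0.$$
Finiteness of these maxima gives $\pi_{k\ell}\ge M\mu_k$ for the inputs. Dual optimality shows that money has price $\max_i\lambda_i=1$ and that all prices are at most $M$. We write $\pi_k$ for the price of output $k$.

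Some trader holds at most 1 unit of money and so has utility at most $1.01$. Her envy constraints give the first bound below. By (3), at most $\gamma d$ units of money are unused, so some agent holds at least $0.99$. Everyone thus has utility at least $0.89$, which gives the second bound.
$$\text{Everyone holds at most }1.13\text{ money; traders and helpers hold at least }0.88.\tag{4}$$

Let $\kappa y_k$ be the traders' total holding of output $k$. The *gap* of group $k$ is the part of (3) due to its agents, its inputs, and its output. Call $k$ *good* if its gap is at most $\sqrt\gamma$. All but $o(d)$ indices are good.

**Lemma 4.** For small $\gamma$, every good $k$ satisfies $\pi_{k\ell}=M\mu_k+o(1)$ for all $\ell$, $\pi_k\le1.5$, and
$$y_k\ge K+1/\kappa\ \Rightarrow\ x_k\le-2,\qquad y_k\le K-3/\kappa\ \Rightarrow\ x_k\ge2.$$

*Proof.* Consider the weights and holdings of the group, the prices of its inputs and output, and the traders' total holdings of these. The supply constraints, the bounds above, and the envy constraints within the group confine these variables to a compact set. This set does not depend on $d$ or $F$, and the gap is continuous on it. It therefore suffices to show that gap zero implies
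$$\pi_{k\ell}=M\mu_k,\qquad\pi_k\le1.3,\qquad y_k>K\Rightarrow x_k\le-3,\qquad y_k<K-2/\kappa\Rightarrow x_k=3.$$

Assume that the gap is zero. A member who holds money has weight 1. A consumer $i$ who holds input $(k,\ell)$ has $M\lambda_i=\pi_{k\ell}\ge M\mu_k$. Hence every consumer with utility above $1.5$ has weight $\mu_k$. If $\mu_k>0$, the inputs are sold out and the consumers hold at least 99% of each, so $\pi_{k\ell}=M\mu_k$.

Suppose first that $\pi_k<0.01$. By (4), the helper has weight 1, so she holds a full unit of output. Every consumer then has utility at least $0.9(0.88+1.5)>2$. Inputs and output give the consumers at most $2R$ in total. So one of them holds money, and $\mu_k=1$.

Suppose next that $\pi_k\ge0.01$. The output is sold out, so the consumers hold at least $R-3\kappa K-2\ge0.99R$ of it. This forces $\mu_k>0$. Their average utility is then at least $1.98$, so each has utility at least $0.9\cdot1.98>1.5$. The watcher has utility at least $0.9\cdot1.3\cdot0.99>1.13$. By (4), she holds some output, so $\pi_k\le1.3$.

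In both cases, all consumers have weight $\mu_k>0$, and $\pi_k\le1.3$. If $y_k>K$, some consumer holds less than a unit of output. Then $1.5\mu_k\le\pi_k\le1.3$, that is, $x_k\le-3$. If $y_k<K-2/\kappa$, some output is unused. Then $\pi_k=0$, and the first case gives $x_k=3$. $\square$

**Lemma 5.** All but $o(d)$ indices satisfy $|y_k-G_k(x)|\le2/\kappa$.

*Proof.* Fix a party. Let $\kappa y$, with $y\in P$, be its traders' total holdings of inputs and outputs. By (4), each trader has $\mathrm{reg}_i\ge0.88(1-\lambda_i)$. Replacing her weight by 1 increases her regret by at most $0.01(1-\lambda_i)$.

Summing over the traders, $y$ maximizes $(w-\pi)\cdot y$ over $P$ up to $o(d)$, where $w$ is their common value vector. By Lemma 4 and the bounds on $P$ and $\pi$, the same holds for the objective $c$ given by
$$c_{k\ell}=\ell-M\mu_k,\qquad c_k=3-\min\{\pi_k,1.5\}\in[1.5,3].$$

Let $Z_t=\{e:c_e>t\}$. The greedy formula gives $\max_{y'\in P}c\cdot y'=\int_0^\infty\hat r(Z_t)\,dt$, while $c\cdot y\le\int_0^\infty y(Z_t)\,dt$. Thus the nonnegative function $\hat r(Z_t)-y(Z_t)$ has integral $o(d)$. It is therefore $o(d)$ at some $t_1\in[3,4]$ and at some $t_2\in[0,1]$.

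We have $Z_{t_1}=S_1$ and $Z_{t_2}=S_2\cup O$ for sets $S_1,S_2\subseteq I$ with $\|x(S_j)-x\|_\infty\le180/M$. By the choice of $M$, this gives $|G_k(x(S_j))-G_k(x)|\le1/\kappa$. For every $Y\subseteq O$,
$$y(Y)\le\hat r(S_1\cup Y)-y(S_1)\le\sum_{k\in Y}(G_k(x)+1/\kappa)+o(d),$$
$$y(Y)\ge y(S_2\cup O)-\hat r(S_2\cup(O\setminus Y))\ge\sum_{k\in Y}(G_k(x)-1/\kappa)-o(d).$$
Apply these to the sets of indices that violate the claim from above and from below. $\square$

We can now verify condition (b). Let $e=x-F(x)$, and let $\bar e$ be the mean of its entries. Since $\sum_kF_k=0$, we have $G_k(x)=K+e_k+L\bar e$.

Suppose that $\bar e\ge0$, and let $k$ satisfy Lemmas 4 and 5. If $e_k>5/\kappa$, then $y_k\ge K+1/\kappa$. Hence $x_k\le-2\le F_k(x)$, a contradiction. So $e_k\le5/\kappa$ for all but $o(d)$ indices. As $|e_k|\le44$ and $\bar e\ge0$,
$$\|e\|_1\le2\sum_ke_k^+\le10d/\kappa+o(d)\le\eta d.$$
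If $\bar e<0$, the other implication of Lemma 4 gives $e_k\ge-5/\kappa$ for all but $o(d)$ indices, and the same bound follows.

Alice and Bob can simulate any protocol among the agents. Lemma 2 thus completes the proof of the following theorem.

**Theorem 4.** There is $\varepsilon>0$ such that FairEff$(9/10,1-\varepsilon)$ requires $2^{\Omega(n)}$ bits of communication, on markets with matroid-additive utilities and polynomially many goods.

In particular, the bound holds for gross-substitutes and submodular utilities. It also applies to the number of value, demand, and exact welfare queries, since each can be simulated on these markets with polynomial communication.

## Conclusion

Black-box access to welfare maximization provides $1/2$-envy-freeness with an arbitrarily small loss of efficiency. For general monotone utilities, no larger constant is possible with subexponentially many queries. For matroid-additive utilities, $9/10$-envy-freeness together with near efficiency requires exponential communication, although max-min fairness is easy.

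Our threshold construction is not submodular. The exact thresholds for matroid-additive and gross-substitutes utilities remain open, and lie between $1/2$ and $9/10$. We also did not optimize $\varepsilon$. Given an exact welfare oracle, the best efficiency attainable in polynomial time under exact envy-freeness lies between $3/4$ and a constant below 1.
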